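# THE PROBABILITY LAWS OF ARBITRARY STATISTICAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*(when independent collectives can be replaced by their mean)*

In his Istanbul thesis,[1] Y. Garti extends to several dimensions a theorem of von Mises.[2] Independent results $X_1,\dots,X_n$ are drawn from $n$ collectives, that is, from probability laws $V'_1,\dots,V'_n$, which may all differ. A statistical function depends only on the empirical distribution $S_n$ of the results: it sees their values, but not which collective gave which. If it is twice differentiable, with suitable conditions on the derivatives, it is asymptotically Gaussian about its value at the mean distribution

$$V_n=\frac1n\,(V'_1+\dots+V'_n).$$

Flenghi and Jourdain[3] have since obtained a theorem of this kind with a Hölder continuous first derivative.

For equal collectives, limit laws are known for many statistics that have no such derivatives. Whether this knowledge carries over to unequal collectives is a question about the law of $S_n$ itself. Let $P$ be that law, and let $Q$ be the law that $S_n$ would have if all the results were drawn from $V_n$. When do $P$ and $Q$ agree in the limit? When is every event that is negligible for $Q$ also negligible for $P$?

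We answer both questions, assuming only independence. From the matrix of overlaps of the collectives we form an explicit number $\Delta$. It is the sum of the squares of the nontrivial eigenvalues $\lambda_r$, plus a logarithmic term for the eigenvalues above $1/2$. The result is:

*The relative entropy of $P$ with respect to $Q$, and the quantity $\log(1+\chi^2(P,Q))$, both lie between $c\Delta$ and $C\Delta$, with absolute constants. The two laws merge in total variation if and only if $\Delta\to0$. The law $P$ is contiguous to $Q$ if and only if $\Delta$ is bounded. The two laws separate completely if and only if $\Delta\to\infty$.*

For bounded $\Delta$, a statistical function that is asymptotically linear under $Q$, with Lindeberg's condition, therefore obeys the Gauss law under $P$. If in addition no single collective is preponderant, we find the asymptotic form of $dP/dQ$, which expresses the law of every statistical function in terms of equal collectives.

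For collectives with two values, Ehm[4] found the order of the total variation distance between $P$ and $Q$. Roos[5] gave upper bounds in general spaces and related estimates of permanents. The closest work is that of Han and Niles-Weed,[6] continued by Liang and Han.[7] We take from Han and Niles-Weed the overlap matrix, the expression of $\chi^2$ as a permanent, and the use of complex Gaussian variables to estimate it. They prove

$$1+\chi^2\le\prod_r(1-\lambda_r)^{-1}.$$

These two papers also give lower bounds for suitably chosen collectives. The displayed bound is at least $\exp\sum\lambda_r$, and we shall see that it can tend to infinity while $\chi^2$ tends to zero.

The sum of squares is suggested by the Feldman–Hájek theorem on Gaussian measures, and by McCullagh's approximation[8] of permanents whose entries are of order $1/n$. What is new here, to our knowledge, is an estimate in both directions for every system of collectives, and the necessary and sufficient conditions that follow. The main tool is an inequality for the permanents of positive semidefinite matrices, proved in §1.

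---

[1] Y. Garti, *Les lois de probabilité pour les fonctions statistiques (cas de collectifs à plusieurs dimensions)*, thesis, University of Istanbul; arXiv, July 2021.

[2] R. von Mises, Ann. Inst. H. Poincaré 6 (1936), 185–212.

[3] R. Flenghi and B. Jourdain, *Central limit theorem over non-linear functionals of empirical measures: beyond the iid setting*, arXiv:2204.06482.

[4] W. Ehm, *Binomial approximation to the Poisson binomial distribution*, Statist. Probab. Lett. 11 (1991).

[5] B. Roos, *Closeness of convolutions of probability measures*, Bernoulli 16 (2010); *On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices*, Proc. Amer. Math. Soc. 143 (2015).

[6] Y. Han and J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv:2408.09341.

[7] Y. Liang and Y. Han, *Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions*, arXiv, 2025.

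[8] P. McCullagh, *An asymptotic approximation for the permanent of a doubly stochastic matrix*, J. Stat. Comput. Simul. 84 (2014).

---

## Definitions

Let $V'_1,\dots,V'_n$, $n\ge2$, be probability laws on any measurable space. Choose densities $p_i=dV'_i/dV_n\ge0$ with $\sum_ip_i=n$. For fixed $n$, a *statistical function* is a symmetric measurable function of the $n$ results.

Let $Y_1,\dots,Y_n$ be the results $X_1,\dots,X_n$ put in a uniformly random order. From now on $P$ denotes the law of $(Y_1,\dots,Y_n)$, and $Q=V_n^{\otimes n}$. The density of $P$ with respect to $Q$ is

$$L(x_1,\dots,x_n)=\frac1{n!}\sum_{\sigma}\prod_{j}p_{\sigma(j)}(x_j),$$

the sum running over all permutations. Since $L$ is symmetric, comparing $P$ with $Q$ is the same as comparing the two laws of $S_n$. We put

$$K=E_P\log L,\qquad K^*=\log E_QL^2=\log(1+\chi^2),\qquad H^2=E_Q(\sqrt L-1)^2,$$

and $\|P-Q\|=\sup_{\mathcal E}|P(\mathcal E)-Q(\mathcal E)|$. The inequalities $H^2\le K\le K^*$ and $H^2/2\le\|P-Q\|\le H$ are classical.

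The *overlap matrix* is

$$A_{ij}=\frac1n\int p_ip_j\,dV_n .$$

It is symmetric, positive semidefinite and doubly stochastic. Let $\mathbf 1=(1,\dots,1)$, let $J$ be the matrix with all entries $1/n$, and put $B=A-J$. On the orthogonal complement of $\mathbf 1$, the matrix $A$ has eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$ and orthonormal eigenvectors $\xi_r=(\xi_{ri})_{i\le n}$. Let $d$ be the number of $\lambda_r$ greater than $1/2$, and let

$$\ell_i=\sum_{r\le d}\xi_{ri}^2 .$$

We define

$$h^2=\sum_r\lambda_r^2=\sum_{i,j}B_{ij}^2,\qquad 
\Lambda=\sum_{r\le d}\sum_i\xi_{ri}^2\log\frac{2}{1-\lambda_r+\ell_i},\qquad 
\Delta=h^2+\Lambda .$$

Terms with $\ell_i=0$ are omitted. The other terms of $\Lambda$ are nonnegative, and $\Lambda$ does not depend on the choice of eigenvectors. We have $\ell_i\le1$ and $\sum\ell_i=d\le4h^2$. In particular $\Delta=h^2$ when $h\le1/2$.

For a matrix $M$ of order $n$ we write $\Pi(M)=(n^n/n!)\operatorname{per}M$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

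## §1. Preliminary lemma

**1.1.** A *complex Gaussian vector with covariance* $\Sigma$, where $\Sigma$ is real and positive semidefinite, has independent real and imaginary parts, each of law $N(0,\Sigma/2)$. For such a vector $v$, Wick's formula gives $E\prod_i|v_i|^2=\operatorname{per}\Sigma$.

We also use the inequality of Maurey and Pisier.[9] If $g$ is a standard real Gaussian vector and $F$ is smooth and integrable, then

$$E\,e^{F(g)-EF(g)}\le E\exp\Big(\frac{\pi^2}{8}|\nabla F(g)|^2\Big).\tag{1}$$

**1.2. Lemma.** *There is an absolute constant $\delta>0$ with the following property. Let $v$ be a complex Gaussian vector whose covariance $\Sigma$ has operator norm at most $\delta$. Let $u\in\mathbb C^n$ satisfy $|u|^2=n$ and $\Sigma u=0$. Then*

$$E\prod_i|u_i+v_i|^2\le\exp(C\operatorname{tr}\Sigma^2).$$

*Proof.* We take $\delta\le1$; the constants below do not depend on it. Identify $\mathbb C$ with $\mathbb R^2$ and let

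$$\psi_0(z)=|z|^2-1-\log|z|^2\ge0 .$$

Choose a smooth function $\rho$ with values in $[0,1]$, equal to $0$ for $|z|\le1/4$ and to $1$ for $|z|\ge1/2$. Put $\psi=\rho\psi_0+(1-\rho)\psi_0(1/2)$. Then $0\le\psi\le\psi_0$, and $\psi\ge c$ for $|z|\le3/4$. The second and third derivatives of $\psi$ are bounded. Being nonnegative with bounded second derivatives, $\psi$ satisfies $|\nabla\psi|^2\le C\psi$.

The function $\omega(z)=|z|^2-1-\psi(z)$ majorizes $\log|z|^2$, has bounded second derivatives, and is harmonic for $|z|>1/2$. Put

$$\Psi=\sum_i\psi(u_i),\qquad F(v)=|v|^2-\sum_i\psi(u_i+v_i).$$

Almost surely $v$ is orthogonal to $u$, so that $|u+v|^2=n+|v|^2$. Hence $F(v)=\sum_i\omega(u_i+v_i)$, and the product in the lemma is at most $e^{F}$.

*a) The mean of $F$.* By the heat equation, with $\nabla^2$ the Laplacian,

$$E\,\omega(u_i+v_i)-\omega(u_i)=\frac{\Sigma_{ii}}4\int_0^1E\,\nabla^2\omega(u_i+\sqrt t\,v_i)\,dt .$$

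If $|u_i|\ge3/4$, the Laplacian vanishes unless $|v_i|\ge1/4$, an event of probability at most $16\Sigma_{ii}$. The right side is then at most $C\Sigma_{ii}^2$. If $|u_i|<3/4$, it is at most a constant times $\delta$, hence at most $C\delta\,\psi(u_i)$. Since $\sum\omega(u_i)=-\Psi$,

$$EF\le-(1-C\delta)\Psi+C\operatorname{tr}\Sigma^2 .$$

*b) The gradient of $F$.* The gradient with respect to $v_i$ is $F_i=2v_i-\nabla\psi(u_i+v_i)$. It is a $C$-Lipschitz function of $v_i$ alone. Taylor's formula gives

$$|EF_i|^2\le C\psi(u_i)+C\Sigma_{ii}^2 .$$

For smooth Lipschitz real functions $\alpha,\beta$ and an independent copy $v'$ of $v$, Gaussian interpolation gives

$$\operatorname{Cov}\big(\alpha(v_i),\beta(v_j)\big)=\frac{\Sigma_{ij}}2\int_0^1E\,\nabla\alpha(v_i)\cdot\nabla\beta\big(tv_j+\sqrt{1-t^2}\,v'_j\big)\,dt .$$

The covariances between components of $F_i$ and $F_j$ are therefore at most $C|\Sigma_{ij}|$ in absolute value. Put $R=|\Sigma^{1/2}\nabla F|$, so that $R^2=\sum_{i,j}\Sigma_{ij}F_i\cdot F_j$. Then

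$$ER^2\le\delta\sum_i|EF_i|^2+C\sum_{i,j}\Sigma_{ij}^2\le C\delta\,\Psi+C\operatorname{tr}\Sigma^2 .$$

*c) Conclusion.* Write $v=\Sigma^{1/2}g/\sqrt2$, with $g$ standard in $\mathbb R^{2n}$. The gradient of $F$ with respect to $g$ has squared length $R^2/2$, so (1) gives $Ee^F\le e^{EF}Ee^{R^2}$.

As a function of $g$, $R$ has Lipschitz constant at most $C\delta$, which is at most $1/\pi$ for small $\delta$. Then $Ee^{R^2}$ is finite, and (1) applied to $R^2$ gives

$$Ee^{R^2}\le e^{ER^2}Ee^{R^2/2}\le e^{ER^2}\big(Ee^{R^2}\big)^{1/2}.$$

Thus

$$\log Ee^F\le EF+2ER^2\le-(1-C\delta)\Psi+C\operatorname{tr}\Sigma^2 .$$

Since $\Psi\ge0$, it suffices to take $\delta$ small enough. ∎

**1.3. Theorem.** *Let $M$ be a real symmetric matrix with eigenvalues $1\ge\mu_0\ge\mu_1\ge\dots\ge\mu_{n-1}\ge0$, where $\mu_1<1$. Then*

$$\Pi(M)\le\exp\Big(C\sum_{r\ge1}\mu_r^2\Big)\prod_{r\ge1}\frac1{1-\mu_r^2}.\tag{2}$$

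*Proof.* We may suppose $M\ne0$. Call an index $r\ge1$ *large* if $\mu_r>\delta/(2e)$. Write $M=M_1+\Sigma$, where $M_1$ is the spectral part belonging to the index $0$ and the large indices. Let $u$ and $v$ be independent complex Gaussian vectors with covariances $M_1$ and $\Sigma$. Then $\Sigma u=0$ and $\operatorname{per}M=E\prod|u_i+v_i|^2$.

Put $\hat u=\sqrt n\,u/|u|$. Split $\prod_i(\hat u_i+v_i)$ into its homogeneous parts of degree $q=0,\dots,n$ in $v$. For fixed $u$ these parts are orthogonal, because $e^{i\theta}v$ has the same law as $v$. Let $s_q(\hat u)$ be their mean squares. The lemma, applied to $\sqrt{2e}\,v$, gives

$$\sum_q(2e)^qs_q(\hat u)\le\exp(C\operatorname{tr}\Sigma^2).\tag{3}$$

By homogeneity,

$$\Pi(M)=\sum_q\frac{n^q}{n!}\,E\big[|u|^{2(n-q)}s_q(\hat u)\big].$$

The variable $|u|^2$ is a sum of independent exponential variables whose means are $\mu_0$ and the large $\mu_r$. Its moment of order $m$ is $m!$ times the sum of all monomials of degree $m$ in these means. As $\mu_0\le1$, this is at most $m!\,\Omega$, where $\Omega=\prod_{r\text{ large}}(1-\mu_r)^{-1}$. Moreover $n!/(n-q)!\ge(n!)^{q/n}\ge(n/e)^q$. Hence

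$$\frac{n^q}{n!}\,E|u|^{2(n-q)}\le e^q\,\Omega .$$

If there is no large index, $\hat u$ is constant up to a phase, the $s_q$ are constants, and (3) gives $\Pi(M)\le\exp(C\operatorname{tr}\Sigma^2)$.

Otherwise we bound each $s_q$ separately by (3) and obtain $\Pi(M)\le2\Omega\exp(C\operatorname{tr}\Sigma^2)$. For a large index, $2(1-\mu_r)^{-1}\le e^{C\mu_r^2}(1-\mu_r^2)^{-1}$. In both cases (2) follows. ∎

---

[9] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206 (1986), Chapter 2.

---

## §2. Some formulas for independent trials

**2.1.** To a point $x$ attach the probability vector $a(x)=(p_i(x)/n)_{i\le n}$, and put $b(x)=a(x)-\mathbf 1/n$. Let $\beta_i$ be the $i$-th column of $B$. By the definition of $A$,

$$\int b\,dV_n=0,\qquad n\int bb^{T}dV_n=B,\qquad\int b\,dV'_i=\beta_i .\tag{4}$$

Since $\sum\beta_i=0$ and $\sum\beta_i\beta_i^T=B^2$, it follows that

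$$\sum_i\operatorname{Cov}b(X_i)=B-B^2,\qquad E_P\,b(Y_1)b(Y_2)^T=-\frac{B^2}{n(n-1)} .\tag{5}$$

We shall use the kernel

$$\kappa(x,y)=b(x)\cdot b(y)=a(x)\cdot a(y)-\frac1n\ \ge-\frac1n .$$

**2.2.** For a symmetric tensor $T$ of order $q$ on $\mathbb R^n$, put

$$U_q(T)=\sum_{j_1<\dots<j_q}\big\langle T,\ b(x_{j_1})\otimes\dots\otimes b(x_{j_q})\big\rangle .$$

By (4), sums of different orders are orthogonal under $Q$, and

$$E_Q\,U_q(T)^2=\binom nq n^{-q}\,\langle T,B^{\otimes q}T\rangle .\tag{6}$$

Let $e_q$ be the tensor whose entries are $1$ when the $q$ indices are distinct and $0$ otherwise. Substituting $p_i=1+nb_i$ in $L$, we find

$$L=\sum_{q=0}^nL_q,\qquad L_q=\frac{n^q(n-q)!}{n!}\,U_q(e_q).$$

Squaring the definition of $L$ and integrating gives $E_QL^2=\Pi(A)$. Replacing each $p_i$ by $1+\sqrt t\,(p_i-1)$ in this algebraic computation gives

$$\sum_qt^q\,E_QL_q^2=\Pi(J+tB)\qquad(t\ge0).\tag{7}$$

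## §3. Two statistical functions that reveal unequal collectives

**3.1. Lemma.** *If $h>0$, then*

$$H^2\ge\frac{h^2}{10+2h^2},\qquad\|P-Q\|\ge1-\frac{20}{h^2}.$$

*Proof.* Consider $U=\sum_{i\ne j}\kappa(x_i,x_j)$. By (4), $E_QU=0$ and $E_QU^2\le2h^2$.

As $U$ is symmetric, we may compute its law under $P$ from the independent results $X_i$. With $\eta_i=b(X_i)-\beta_i$,

$$U=-h^2-2\sum_i\beta_i\cdot\eta_i+\sum_{i\ne j}\eta_i\cdot\eta_j .$$

The two sums are centered and orthogonal. By (5), each $\operatorname{Cov}\eta_i$ is at most $B-B^2$, hence at most $I/4$. Therefore

$$E_PU=-h^2,\qquad\operatorname{Var}_PU\le h^2+2\operatorname{tr}(B-B^2)^2\le3h^2 .$$

Chebyshev's inequality gives $Q(U\le-h^2/2)\le8/h^2$ and $P(U>-h^2/2)\le12/h^2$, which proves the second assertion. The first follows from Schwarz's inequality:

$$h^4=\big(E_Q\,U(L-1)\big)^2\le2H^2\,(E_PU^2+E_QU^2)\le2H^2(h^4+5h^2).\qquad∎$$

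**3.2. Lemma.** *If, along a sequence of systems of collectives, $h$ is bounded and $\Lambda\to\infty$, then $\|P-Q\|\to1$.*

*Proof.* The number $d$ is bounded, and $\ell_i\ge\xi_{ri}^2$ for $r\le d$. So we can choose in each system one eigenvector $\xi=\xi_r$, with $\gamma=1-\lambda_r$, such that

$$\sum_i\xi_i^2\log\frac2{\gamma+\xi_i^2}=\int_0^2m(t)\,\frac{dt}t\longrightarrow\infty,\qquad\text{where } m(t)=\sum_{i:\ \gamma+\xi_i^2\le t}\xi_i^2 .$$

Here $\xi_i$ denotes the $i$-th coordinate of $\xi$. If $m(t)<t^{1/8}$ for all $t\le t_0<1$, the integral is at most $8+\log(2/t_0)$. Hence there are numbers $t\to0$ with $m(t)\ge t^{1/8}$. For these, $\gamma\le t$. Also $n\ge t^{-7/8}$, because $m(t)\le nt$.

Let $\zeta$ be obtained by truncating the coordinates of $\xi$ at $\pm t^{1/4}$. Then $|\zeta|^2\ge m(t)\ge t^{1/8}$. Truncation does not increase differences, so

$$\zeta^T(I-A)\zeta=\tfrac12\sum_{i,j}A_{ij}(\zeta_i-\zeta_j)^2\le\gamma\le t .$$

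Since $\sum\xi_i=0$ and $|\xi|=1$, we have $|\sum\zeta_i|\le\sum_{|\xi_i|>t^{1/4}}|\xi_i|\le t^{-1/4}$. Thus $\zeta^TJ\zeta\le t^{3/8}$.

The statistical function $Z=\sum_j\zeta\cdot b(x_j)$ is centered under both laws. By (4) and (5),

$$\operatorname{Var}_PZ=\zeta^T(A-A^2)\zeta\le t,\qquad
\operatorname{Var}_QZ=\zeta^TB\zeta\ge t^{1/8}-t-t^{3/8}.$$

Its terms are bounded by $2t^{1/4}$, which is negligible compared with its standard deviation under $Q$. By the central limit theorem, $Q(|Z|\le t^{1/4})\to0$. By Chebyshev's inequality, $P(|Z|\le t^{1/4})\to1$. ∎

## §4. The general theorem

**4.1.** In a sequence of systems of collectives, the number $n$, the space and the laws $V'_i$ may all vary. We say that $P$ is *contiguous* to $Q$ if $Q(\mathcal E)\to0$ implies $P(\mathcal E)\to0$ for every sequence of events $\mathcal E$.

**4.2. Theorem.** *For every system of independent collectives,*

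$$c\,\Delta\le K\le K^*\le C\,\Delta,\qquad c\min(1,h^2)\le H^2\le C\min(1,h^2).$$

*In particular, every event satisfies*

$$P(\mathcal E)\le e^{C\Delta}\sqrt{Q(\mathcal E)} .\tag{8}$$

*For every sequence of such systems:*

**1°** *$\|P-Q\|\to0$ if and only if $\Delta\to0$, or equivalently $h\to0$.*

**2°** *$P$ is contiguous to $Q$ if and only if $\Delta$ is bounded.*

**3°** *$\|P-Q\|\to1$ if and only if $\Delta\to\infty$.*

### 4.3. Proof

**4.3.1.** We shall establish two propositions:

1) $K^*\le\Lambda+Ch^2$;

2) $K\ge h^2/8$ and $512\,K\ge\Lambda/2-3d$.

Since $d\le4h^2$, they give the bounds on $K$ and $K^*$, and (8) follows by Schwarz's inequality. The lower bound on $H^2$ comes from 3.1. For the upper bound, use $H^2\le K\le Ch^2$ when $h\le1/2$, and $H^2\le2$ otherwise. This proves 1°.

If $\Delta$ is bounded, (8) gives contiguity. If $\Delta\to\infty$, every subsequence has a further subsequence along which either $h\to\infty$, or $h$ is bounded and $\Lambda\to\infty$. Then 3.1 and 3.2 show that $\|P-Q\|\to1$. Contiguity and complete separation exclude each other along every subsequence, which gives the converses in 2° and 3°.

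**4.3.2. *Proof of the first proposition.*** We have $K^*=\log\Pi(A)$. If $d=0$, it is enough to apply (2). Otherwise some $\lambda_r$ may be close or equal to $1$, and we first lower them by a diagonal scaling. Put

$$D=\operatorname{diag}(\ell_i),\qquad A'=(I+D)^{-1/2}A\,(I+D)^{-1/2}.$$

Then $\Pi(A)=\Pi(A')\prod_i(1+\ell_i)\le e^d\,\Pi(A')$.

Let $\mu_0\ge\mu_1\ge\dots$ be the eigenvalues of $A'$. They are also those of $A^{1/2}(I+D)^{-1}A^{1/2}$, so $\mu_0\le1$ and $\mu_r\le\lambda_r$ for $r\ge1$. Further,

$$I-A'=(I+D)^{-1/2}\,\Theta\,(I+D)^{-1/2},\qquad\Theta=I-A+D .$$

Since $I+D\le2I$, Cauchy's interlacing theorem shows that, for $r\ge1$, the number $1-\mu_r$ is at least half the $r$-th smallest eigenvalue of the quadratic form $\Theta$ restricted to $\mathbf 1^\perp$.

Write $x\in\mathbf 1^\perp$ as $y+z$, with $y$ in the span of $\xi_1,\dots,\xi_d$ and $z$ orthogonal to that span. We have $z^T(I-A)z\ge|z|^2/2$ and $y^TDy\le2x^TDx+2|z|^2$. Hence

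$$x^T\Theta x\ge\tfrac18\big(y^T\Theta y+2|z|^2\big).$$

In the basis $\xi_1,\dots,\xi_d$, the form $y^T\Theta y$ has matrix $G+D_0$, where

$$G=\operatorname{diag}(1-\lambda_r)_{r\le d},\qquad D_0=\sum_i\ell_i\,w_iw_i^T,\qquad w_i=(\xi_{ri})_{r\le d}.$$

Here $\sum w_iw_i^T=I$ and $|w_i|^2=\ell_i$, so $D_0$ is invertible. The eigenvalues of $G+D_0$ are less than $2$. Consequently

$$\prod_{r=1}^d(1-\mu_r)\ge16^{-d}\det(G+D_0)>0 .$$

For $r>d$ we have $\mu_r\le\lambda_r\le1/2$. Applying (2) to $A'$, we obtain

$$K^*\le Ch^2-\log\det(G+D_0).$$

Finally, since $\det(I+G+D_0)\ge1$,

$$-\log\det(G+D_0)\le\int_0^1\operatorname{tr}(\varepsilon I+G+D_0)^{-1}d\varepsilon=\sum_i\int_0^1w_i^T(\varepsilon I+G+D_0)^{-1}w_i\,d\varepsilon .$$

In the $i$-th integral, bound the inverse by $D_0^{-1}$ for $\varepsilon\le\ell_i$ and by $(\varepsilon I+G)^{-1}$ for $\varepsilon>\ell_i$. The first parts add up to $\sum_i\ell_iw_i^TD_0^{-1}w_i=d$. The second parts add up to

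$$\sum_{r\le d}\sum_i\xi_{ri}^2\log\frac{2-\lambda_r}{1-\lambda_r+\ell_i}\le\Lambda .$$

This proves the first proposition.

**4.3.3. *Proof of the second proposition.*** We reveal the results one at a time. Each $Y_j$ has law $V_n$, so the chain rule gives $K=\sum_{j=1}^{n-1}K_j$, where $K_j\ge0$ is the mutual information between $Y_{j+1}$ and $(Y_1,\dots,Y_j)$.

Let $Y^*$ have law $V_n$ and be independent of the results. For any bounded function $\varphi(y)$, which may also depend on $Y_1,\dots,Y_j$, the variational inequality for entropy gives

$$K_j\ge E\varphi(Y_{j+1})-E\big(e^{\varphi(Y^*)}-1\big).\tag{9}$$

Put $N=b(Y_1)+\dots+b(Y_j)$. By (4) and (5),

$$EN=0,\qquad ENN^T\le\frac jnB,\qquad E\,N\,b(Y_{j+1})^T=-\frac{jB^2}{n(n-1)} .\tag{10}$$

*a) The term $h^2$.* Take $\varphi(y)=-\frac12N\cdot b(y)$. Since $\kappa\ge-1/n$, we have $\varphi\le1/2$. We may therefore use the inequality $e^x\le1+x+x^2$, valid for $x\le1$. By (10),

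$$E\varphi(Y_{j+1})=\frac{jh^2}{2n(n-1)},\qquad E\varphi(Y^*)=0,\qquad E\varphi(Y^*)^2\le\frac{jh^2}{4n^2}.$$

Thus

$$K_j\ge\frac{jh^2}{4n(n-1)},\tag{11}$$

and summing gives $K\ge h^2/8$.

*b) The term $\Lambda$.* Suppose $d\ge1$. Let $j=n-s$, with $1\le s\le n/2$, and put

$$\varepsilon=\frac sn,\qquad\gamma_r=1-\lambda_r,\qquad M=\sum_{r\le d}\frac{\xi_r\xi_r^T}{\gamma_r+\varepsilon},\qquad W_i=-(MN)_i .$$

Let $\mathcal G=\{i:\ell_i\le\varepsilon^2\}$ and fix $i\in\mathcal G$. For all $l$ we have $|M_{il}|\le\sqrt{\ell_i\ell_l}/\varepsilon\le1$. The function $g(y)=(Mb(y))_i=(Ma(y))_i$ is an average of these entries, so $|g|\le1$. Its means $g_l=Eg(X_l)$ satisfy

$$\sum_lg_l=0,\qquad\sum_lg_l^2=(MB^2M)_{ii},\qquad\sum_l\operatorname{Var}g(X_l)=\big(M(B-B^2)M\big)_{ii}.$$

Let $\mathcal S$ be the random set of the $j$ collectives already used. Then

$$W_i=-\sum_{l\in\mathcal S}\big(g(X_l)-g_l\big)+\sum_{l\notin\mathcal S}g_l .$$

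Given $\mathcal S$, the first sum has independent centered terms bounded by $2$. The second is the sum of $s$ drawings without replacement from $g_1,\dots,g_n$. By a theorem of Hoeffding,[10] the expectation of a continuous convex function of such a sum is at most its value for drawings with replacement. Using $e^x\le1+x+x^2$ again, we obtain for $0<\theta\le1/2$

$$Ee^{\theta W_i}\le\exp\Big(\theta^2\big(M(B-B^2+\varepsilon B^2)M\big)_{ii}\Big)\le e^{\theta^2M_{ii}}\le1+2\theta^2M_{ii}.$$

The middle step uses $\lambda_r-\lambda_r^2+\varepsilon\lambda_r^2\le\gamma_r+\varepsilon$.

Now take $\varphi(y)=\theta\sum_{i\in\mathcal G}a_i(y)W_i$ in (9). As $j\ge n/2$ and $\lambda_r^2\ge1/4$ for $r\le d$, formula (10) gives

$$E\varphi(Y_{j+1})=\frac{\theta j}{n(n-1)}\sum_{i\in\mathcal G}(MB^2)_{ii}\ge\frac\theta{8n}\sum_{i\in\mathcal G}M_{ii}.$$

Since $a(y)$ is a probability vector, convexity gives

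$$E\big(e^{\varphi(Y^*)}-1\big)\le\frac1n\sum_{i\in\mathcal G}\big(Ee^{\theta W_i}-1\big)\le\frac{2\theta^2}n\sum_{i\in\mathcal G}M_{ii}.$$

Choose $\theta=1/32$ and sum over $s$. Omitting the indices with $\ell_i=0$, we get

$$512\,K\ge\sum_{r\le d}\sum_i\xi_{ri}^2\sum_{n\sqrt{\ell_i}\le s\le n/2}\frac1{n\gamma_r+s}.$$

By comparison with an integral, the inner sum is at least

$$\log\frac{\gamma_r+1/2}{\gamma_r+\sqrt{\ell_i}+1/n}.$$

This remains true when the sum is empty, for the logarithm is then negative. The denominator is at most $2\sqrt{\gamma_r+\ell_i}\,\big(1+1/(n\sqrt{\ell_i})\big)$, so the logarithm is at least

$$\frac12\log\frac2{\gamma_r+\ell_i}-2-\frac1{n\sqrt{\ell_i}} .$$

Therefore $512K\ge\Lambda/2-2d-\frac1n\sum_i\sqrt{\ell_i}\ge\Lambda/2-3d$. This completes the proof of the theorem. ∎

### 4.4. Remarks

1. *The eigenvalues alone do not decide contiguity.* Let $m$ collectives, $1\le m\le n/2$, share one law, and let the others share a law singular to it. For every $m$ the only nonzero $\lambda_r$ is $\lambda_1=1$, whereas $\Delta$ is of order $1+\log m$. Contiguity holds exactly when $m$ is bounded.

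   For $m=1$, the event that no result comes from the first law has probability $0$ under $P$, and probability tending to $1/e$ under $Q$. So the contiguity in 2° need not be mutual.

2. *Partial samples.* Suppose only $Y_1,\dots,Y_m$ are observed, with $2\le m\le n/2$. The corresponding divergences satisfy
$$\frac{m(m-1)}{8n(n-1)}\,h^2\le K^{(m)}\le K^{*(m)}\le C\,\frac{m^2}{n^2}\,h^2 .$$
The lower bound is the sum of (11) over $j<m$. For the upper bound, integrating out $n-m$ variables multiplies $E_QL_q^2$ by $\binom mq/\binom nq\le(m/n)^q$, and we apply (7) and (2) with $t=m/n$.

   For point masses occupying $\nu$ distinct points, $h^2=\nu-1$. We then recover the order of Stam's estimate[11] comparing drawings with and without replacement.

---

[10] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), Theorem 4.

[11] A. J. Stam, *Distance between sampling with and without replacement*, Statist. Neerlandica 32 (1978).

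---

## §5. The limit laws of statistical functions

Throughout this section $n\to\infty$.

**5.1. Corollary (the Gauss law without derivatives).** *Suppose that $\Delta$ is bounded. Let $f_n$ be statistical functions such that $f_n-\sum_j\psi_n(x_j)\to0$ in $Q$-probability, where*

$$\int\psi_n\,dV_n=0,\qquad n\int\psi_n^2\,dV_n=1,\qquad n\int_{|\psi_n|>\varepsilon}\psi_n^2\,dV_n\to0\quad\text{for all }\varepsilon>0 .$$

*Put $s_n^2=1-\sum_i\big(\int\psi_n\,dV'_i\big)^2$. Then $\liminf s_n>0$, and $f_n(X_1,\dots,X_n)/s_n$ tends in law to $N(0,1)$.*

*Proof.* The sum $Z=\sum\psi_n(x_j)$ tends to $N(0,1)$ under $Q$. Under $P$ it is centered with variance $s_n^2$. If $s_n\to0$ along a subsequence, the events $|Z|\le\sqrt{s_n}$ would contradict contiguity.

Lindeberg's sum is the same for the $V'_i$ as for $n$ copies of $V_n$, so $Z/s_n$ tends to $N(0,1)$ under $P$. Finally, $f_n-Z\to0$ in $P$-probability by contiguity. ∎

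The condition on $\Delta$ cannot be weakened if the conclusion is to hold for all such $f_n$. Indeed, if $\Delta$ is unbounded, 3° provides along a subsequence symmetric events whose probability tends to $0$ under $Q$ and to $1$ under $P$. Setting $f_n=0$ on these events preserves the hypothesis and destroys the conclusion. Particular smooth functions, such as those of von Mises and Garti, may of course remain Gaussian when $\Delta\to\infty$.

**5.2.** To treat statistical functions that are not asymptotically linear, we need the density itself. We suppose that no collective is preponderant, in the sense that

$$\max_iB_{ii}=\frac1n\max_i\int(p_i-1)^2\,dV_n\to0 .\tag{12}$$

Define

$$\widetilde L=\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}\big(-\kappa(x_i,x_j)\big),$$

where $\mathcal M$ runs over all families of disjoint pairs in $\{1,\dots,n\}$, including the empty family. For $\lambda_r>0$, define also

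$$Z_r=\lambda_r^{-1/2}\sum_j\xi_r\cdot b(x_j).$$

**Theorem.** *Suppose that $\Delta$ is bounded and that (12) holds. Then:*

**1°** *$E_Q(L-\widetilde L)^2\to0$, and $E_QL^2-\prod_r(1-\lambda_r^2)^{-1/2}\to0$.*

**2°** *If moreover the sequence $(\lambda_r)_r$, completed by zeros, converges in $\ell^2$ to $(\alpha_r)_r$, then*

$$\lim_{R\to\infty}\lim_{n\to\infty}E_Q(L-G_R)^2=0,\qquad 
G_R=\prod_{r\le R,\ \alpha_r>0}\frac1{\sqrt{1-\alpha_r}}\exp\Big(-\frac{\alpha_rZ_r^2}{2(1-\alpha_r)}\Big).$$

Under these hypotheses the law of $S_n$ is thus determined, up to a vanishing error in total variation, by the two averages $\frac1n\sum V'_i$ and $\frac1n\sum V'_i\otimes V'_i$, since they determine $Q$ and $\kappa$. The second formula in 1° is McCullagh's,[8] here for overlap matrices whose entries need not be of order $1/n$. Related Gaussian limits of likelihood ratios occur in the broken sample problem.[12]

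### 5.3. Proof

**5.3.1.** We have $\ell_i\le2B_{ii}$. If $\lambda_1>1/2$, it follows that

$$\Lambda\ge\log\frac2{1-\lambda_1+2\max_iB_{ii}} .$$

Hence $\limsup\lambda_1<1$. Fix $t>1$ with $t\limsup\lambda_1<1$. Inequality (2) requires no sign condition on the entries, so it applies to $J+tB$ for large $n$. By (7),

$$\sum_{q>q_0}E_QL_q^2=O(t^{-q_0}),$$

uniformly for large $n$.

For a partition $\pi$ of $\{1,\dots,q\}$, let $\delta_\pi$ be the tensor equal to $1$ when the indices are constant on each block, and to $0$ otherwise. Let $\tilde e_q$ be $(-1)^{q/2}$ times the sum of the $\delta_\pi$ over all partitions into pairs, with $\tilde e_q=0$ for odd $q$. Then $\widetilde L=\sum_qU_q(\tilde e_q)$.

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^n$. By Wick's formula and (6),

$$E_Q\,U_q(\tilde e_q)^2=\frac{n(n-1)\cdots(n-q+1)}{n^q}\,c_q,\qquad c_q=\frac{E(g^TBg')^q}{q!}\ge0 .$$

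Moreover

$$\sum_qc_qt^q=Ee^{t\,g^TBg'}=\prod_r(1-t^2\lambda_r^2)^{-1/2},$$

and this product is bounded. So the series for $\widetilde L$ also has uniformly geometric tails, and $E_Q\widetilde L^2-\prod(1-\lambda_r^2)^{-1/2}\to0$.

It remains to compare the terms of a fixed order $q$. Möbius inversion on partitions gives

$$e_q=\sum_\pi\Big(\prod_{S\in\pi}(-1)^{|S|-1}(|S|-1)!\Big)\delta_\pi ,
\qquad\text{and}\qquad
\langle\delta_\pi,B^{\otimes q}\delta_\pi\rangle=\prod_{S\in\pi}\sum_{i,j}B_{ij}^{|S|}.$$

A block of size $1$ contributes the factor $0$, and a block of size $2$ contributes $h^2$. A larger block contributes at most $h^2(\max B_{ii})^{|S|-2}$ in absolute value, which tends to $0$.

Thus $e_q-\tilde e_q$ tends to $0$ in the seminorm defined by $B^{\otimes q}$. Since $n^q(n-q)!/n!\to1$, formula (6) gives $E_Q\big(L_q-U_q(\tilde e_q)\big)^2\to0$. This proves 1°.

**5.3.2.** Consider the indices $r\le R$ with $\alpha_r>0$. By (4) and (5), the $Z_r$ are centered and uncorrelated under both laws. Their variances are $1$ under $Q$ and $1-\lambda_r$ under $P$. Their terms are bounded by

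$$\lambda_r^{-1/2}\max_i|\xi_{ri}|\le\lambda_r^{-1}\max_i\sqrt{B_{ii}}\to0 .$$

So they have a joint Gaussian limit under each law, and $G_R$ is the density of the limit under $P$ with respect to the limit under $Q$. This density is bounded and continuous. Both $E_PG_R$ and $E_QG_R^2$ therefore tend to $\prod_{r\le R}(1-\alpha_r^2)^{-1/2}$. By 1°,

$$E_Q(L-G_R)^2\longrightarrow\prod_{r}(1-\alpha_r^2)^{-1/2}-\prod_{r\le R}(1-\alpha_r^2)^{-1/2},$$

and this tends to $0$ as $R\to\infty$. ∎

### 5.4. Remark on nonlinear statistical functions

Under the hypotheses of 5.2, 2°, suppose that under $Q$ a statistical function $f_n$ and the $Z_r$ with $\alpha_r>0$ have a joint centered Gaussian limit. Let $\sigma^2$ be the limiting variance of $f_n$ and $\rho_r$ its covariance with $Z_r$ in that limit. Replace $L$ by $G_R$ in $E_Pe^{iuf_n}=E_Q(Le^{iuf_n})$, and let $n$ and then $R$ tend to infinity. Under the unequal collectives, $f_n$ is found to tend in law to

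$$N\Big(0,\ \sigma^2-\sum_r\alpha_r\rho_r^2\Big).$$

No expansion of $f_n$ is needed.

### 5.5. Case of collectives in a large number of dimensions

Consider the cube $[-1,1]^k$ and an integer $1\le s\le k/2$. Choose a set $S$ of $s$ coordinates, prescribe their signs, and take the uniform law on the corresponding part of the cube. Let each of these $2^s\binom ks$ collectives occur equally often.

The mean $V_n$ is uniform on the cube. Every collective lies at total variation distance $1-2^{-s}$ from it.

The nonzero eigenvalues of $A$ are those of the kernel

$$\frac1n\sum_ip_i(x)p_i(y)=\sum_{T\subseteq\{1,\dots,k\}}\lambda_T\prod_{l\in T}\operatorname{sgn}(x_l)\operatorname{sgn}(y_l)$$

on $L^2(V_n)$. Here $\lambda_T$ is the probability that a random $S$ contains $T$. Thus $\lambda_T\le(s/k)^{|T|}$, with equality for $|T|=1$. Consequently $\Lambda=0$ and

$$\sum_r\lambda_r=2^s-1,\qquad\frac{s^2}k\le\Delta\le e^{s^2/k}-1 .$$

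The earlier bound $\prod(1-\lambda_r)^{-1}$ remains bounded only if $s$ does. Theorem 4.2 places the true threshold at $s$ of order $\sqrt k$:

- If $s=o(\sqrt k)$, every statistical function has asymptotically the same law as for equal collectives. This holds even when $s\to\infty$, so that each collective becomes singular to the mean.
- Contiguity holds if and only if $s=O(\sqrt k)$.
- If $s/\sqrt k\to\infty$, the quadratic function of 3.1 distinguishes the unequal collectives from their mean with probability tending to one.

---

[12] Z. Bai and T. Hsing, *The broken sample problem*, Probab. Theory Related Fields 131 (2005); S. Jiao, Y. Wu and J. Xu, *The broken sample problem revisited*, arXiv, 2025.
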